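# FLUCTUATIONS OF THE MINIMUM EIGENVALUE OF A PREWINDOWED GAUSSIAN TOEPLITZ INFORMATION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the distribution of the minimum eigenvalue of $X^TX$, where $X$ is the $m$-by-$n$ prewindowed Toeplitz data matrix of a real Gaussian white noise. We let $k=m-n+1$ tend to infinity with $k\le m/\log^4m$, and show that the fluctuations of $-\log\lambda_{\min}$ about $m/k$ undergo a transition when $k$ is of order $\sqrt m$. Below this scale they are Gaussian. At this scale they converge to the maximum of an explicit Gaussian Fourier series. Above it they are asymptotic in probability to $\sqrt{(2m/k)\log(k^2/m)}$. When $k^2/m$ has a finite limit, we also prove that the counting function of the lowest eigenvalues converges to the value of an obstacle problem for the limiting series. The results extend to stable Gaussian autoregressive inputs started from rest.

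**Key words.** Toeplitz matrix, information matrix, minimum eigenvalue, Gaussian power series, obstacle problem

**AMS subject classifications.** 15B05, 60B20, 65F35

## 1. Introduction

An $m$-by-$n$ Toeplitz data matrix, $m\ge n$, is called *prewindowed* if it has the form

$$X=[x_{r-j+1}]_{1\le r\le m,\ 1\le j\le n},\qquad x_j=0\ \text{ for } j\le0. \tag{1.1}$$

It arises when $n$ coefficients of a filter at rest are fitted to $m$ observations. The minimum eigenvalue of the information matrix $X^TX$ measures the sensitivity of the fit. Ng [7, sections 4 and 5] computed this eigenvalue for Gaussian data by a Lanczos method with a sine transform preconditioner. Since the data are random, it is natural to ask for the distribution of the computed quantity.

For random Toeplitz matrices without a window, Djehiche, Mazhar, and Rojas [2] showed that $X^TX/m$ is close to the identity when $m\gg n\log n$. Onatski and Kargin [8] proved that its minimum eigenvalue tends to zero when $m$ and $n$ are proportional, and gave bounds on the rate. Triangular structure has a much stronger effect. Viswanath and Trefethen [13] found exponential ill-conditioning for triangular matrices with independent entries. For Toeplitz matrices with a fixed symbol, the same effect is caused by a nonzero winding number [1, Chapter 4], and Manrique [5] used this to bound the condition numbers of random banded Toeplitz matrices from below. These works do not give a limit law for the minimum eigenvalue associated with (1.1).

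The purpose of this paper is to obtain such laws when $X$ is nearly square. Let the $x_j$, $j\ge1$, be independent standard real normal variables, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X^TX$, and let $k=m-n+1\to\infty$. If $k^2/m\to\tau_0\in[0,\infty)$, we prove that

$$\frac{k^{3/2}}{m}\Big(\log\frac1{\lambda_1}-\frac mk\Big)\Rightarrow\max_\theta\mathcal G(\theta),\qquad \mathcal G(\theta)=\xi_0+\sqrt2\sum_{l\ge1}\frac{\tau_0}{\tau_0+l}\,\xi_l\cos l\theta, \tag{1.2}$$

where the $\xi_l$ are independent standard normal variables. We also determine the limiting profile of all the eigenvalues that lie in this fluctuation window. If $k^2/m\to\infty$ and $k\le m/\log^4m$, we prove that

$$\log\frac1{\lambda_1}=\frac mk+(1+o_P(1))\sqrt{\frac{2m}{k}\log\frac{k^2}{m}}. \tag{1.3}$$

The proofs use the zeros of the power series with coefficients $x_j$. Peres and Virág [9] showed that these zeros are determinantal for complex Gaussian coefficients. Forrester [3] and Matsumoto and Shirai [6] showed that they are Pfaffian for real ones. Our main step is to approximate $-\log\lambda_1$ by the maximum of an explicit linear statistic of the zeros, with an error smaller than the fluctuations.

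The outline of this paper is as follows. In section 2, we collect estimates for the zeros. In section 3, we prove a deterministic comparison principle for the eigenvalues. In section 4, we use it to obtain the approximation just described. The limit laws are proved in section 5. Finally, we discuss autoregressive inputs and the sine transform preconditioner in section 6.

## 2. Zeros of the generating function

In the following, $C$ and $c$ denote positive absolute constants, and

$$L=\frac mk,\qquad \tau=\frac{k^2}{m},\qquad M=\min(k,L),\qquad \epsilon=\sqrt{\frac{\log k}{M}}.$$

We assume throughout that $k\to\infty$ and $\epsilon\to0$, and all estimates are for large $m$. "With high probability" means with probability tending to 1.

Let $f(z)=\sum_{j\ge0}x_{j+1}z^j$, and let $Z$ be its zero set in the unit disk $\mathbb D$. We write $\mathbb D_+$ for the upper half disk and put

$$t(z)=\frac{|z|^2}{1-|z|^2},\qquad D(s)=\{z:t(z)\le s\},\qquad d\mu=\frac{dA}{\pi(1-|z|^2)^2}=dt\,\frac{d\theta}{2\pi}.$$

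**THEOREM 2.1** (Matsumoto and Shirai [6, Theorems 2.1 and 2.7]). *The real zeros of $f$ have intensity $1/(\pi(1-s^2))$. The zeros in $\mathbb D_+$ have correlation functions $\rho_p(z_1,\dots,z_p)=\operatorname{Pf}[-i\mathcal K(u,v)]$, where $u$ and $v$ run through $z_1,\bar z_1,\dots,z_p,\bar z_p$ and*

$$\mathcal K(z,w)=\frac{z-w}{\pi(1-zw)^2\sqrt{|1-z^2||1-w^2|}}.$$

We extend $\rho_1$ to $\mathbb D$ by symmetry and let $\mathcal B(z,w)=\pi^{-2}|1-zw|^{-4}$. The identity $(1-zw)^2-(z-w)^2=(1-z^2)(1-w^2)$ gives

$$|\mathcal K(z,w)|\le\frac1{|1-zw|^2}+\frac1{|1-zw|\sqrt{|1-z^2||1-w^2|}}, \tag{2.1}$$

$$\big||\mathcal K|^2-\mathcal B\big|\le\frac1{|1-zw|^2|1-z^2||1-w^2|},\qquad 0\le\frac{d\mu}{dA}-\rho_1\le\frac1{|1-z^2|^2}. \tag{2.2}$$

For a bounded function $\phi$ with compact support in $\mathbb D$, let $\mathcal Z(\phi)$ be the sum of $\phi$ over the nonreal zeros minus the mean of this sum. Then

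$$\sum_{a\in Z}\phi(a)=\int\phi\,d\mu+\mathcal Z(\phi)+\int\phi\,d\omega, \tag{2.3}$$

where $\omega$ is the counting measure of the real zeros minus $(\mu-\rho_1\,dA)$. By Theorem 2.1 and (2.2), the radial density of $\mathbb E|\omega|$ is at most $C/(1-r)$. Hence

$$\Omega=\int_{D(2k)}\Big(\frac{1+t}{k}\Big)^{1/8}d|\omega|\quad\text{satisfies}\quad\mathbb E\,\Omega\le C. \tag{2.4}$$

**LEMMA 2.2.** *For real $\phi$, we have $\log\mathbb Ee^{\mathcal Z(\phi)}\le C\int\phi^2e^{4|\phi|}d\mu$. If $\|\phi\|_\infty\le c$, then*

$$\log\mathbb Ee^{\mathcal Z(\phi)}=\tfrac12\operatorname{Var}\mathcal Z(\phi)+O\Big(\|\phi\|_\infty\int\phi^2d\mu\Big). \tag{2.5}$$

*Proof.* We first note that if $\beta_1,\beta_2\ge0$, $0\le\beta_3<1$, and $\beta_2<2-\beta_3<\beta_1+\beta_2$, then

$$\int_{\mathbb D}\frac{dA(w)}{|1-zw|^{\beta_1}|1-w^2|^{\beta_2}(1-|w|)^{\beta_3}}=O\big((1-|z|)^{2-\beta_1-\beta_2-\beta_3}\big).$$

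Indeed, the measure $(1-|w|)^{-\beta_3}dA$ gives mass $O(s^{2-\beta_3})$ to each of the sets $\{|1-zw|\le s\}$ and $\{|1-w^2|\le s\}$. Where $|1-w^2|\le1-|z|$, use $|1-zw|\ge1-|z|$. Elsewhere, use $a^{-\beta_1}b^{-\beta_2}\le a^{-\beta_1-\beta_2}+b^{-\beta_1-\beta_2}$. Together with (2.1) and $|1-z^2|\ge1-|z|$, this gives

$$\int|\mathcal K(z,w)|^2dA(w)\le\frac C{(1-|z|)^2},\qquad\int\frac{|\mathcal K(z,w)|}{(1-|w|)^{3/4}}\,dA(w)\le\frac C{(1-|z|)^{3/4}}. \tag{2.6}$$

Now let $\phi$ be complex, and set $\gamma(z)=e^{\phi(z)+\phi(\bar z)}-1$. By Theorem 2.1, $\mathbb E\prod_{a\in Z\cap\mathbb D_+}(1+\gamma(a))$ is a Fredholm Pfaffian. The identity $\operatorname{Pf}(J+K)^2=\det(I+J^{-1}K)$ of [10, section 8] shows that its square is $\det(I+A)$, where $A$ acts on $L^2(\mathbb D)$, has trace $2\int_{\mathbb D_+}\gamma\rho_1\,dA$, and has a kernel of modulus $|\gamma(z)\gamma(w)|^{1/2}|\mathcal K(z,\bar w)|$. This operator is trace class, since expanding $(1-z\bar w)^{-2}$ writes it as a geometrically convergent sum of rank one operators.

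By (2.6) and the Schur test,

$$\|A\|_{HS}^2\le C\int|\gamma|^2d\mu,\qquad\|A\|\le C\|\gamma\|_\infty.$$

Carleman's inequality $|\det(I+A)|\le\exp(\operatorname{Re}\operatorname{tr}A+\frac12\|A\|_{HS}^2)$, see [12, Chapter 9], therefore gives

$$|\mathbb Ee^{\mathcal Z(\phi)}|\le\exp\Big(C\int|\phi|^2e^{4|\phi|}d\mu\Big).$$

For complex $\alpha$ with $|\alpha|\le\alpha_0=c_0/\|\phi\|_\infty$, where $c_0$ is a small constant, the operator belonging to $\alpha\phi$ has norm less than 1. Thus $\log\mathbb Ee^{\alpha\mathcal Z(\phi)}$ is analytic in this disk, and its real part is at most $C\alpha_0^2\int|\phi|^2d\mu$. By the Borel–Carathéodory inequality, its $p$th Taylor coefficient has modulus at most $C\alpha_0^{2-p}\int|\phi|^2d\mu$. Summing over $p\ge3$ proves (2.5). □

**LEMMA 2.3.** *Let $\phi=1_{D(k)}\sum_{l\ge0}a_l\operatorname{Re}z^l$, where the $a_l$ are real and square summable. Then*

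$$\operatorname{Var}\mathcal Z(\phi)=ka_0^2+\frac k2\sum_{l\ge1}a_l^2+O\Big(\sum_{l\ge0}\min(l+1,k)\,a_l^2+\|\phi\|_\infty^2\log^2k\Big).$$

*Proof.* The formula for $\rho_2$ gives

$$\operatorname{Var}\mathcal Z(\phi)=4\int_{\mathbb D_+}\phi^2\rho_1-4\iint_{\mathbb D_+^2}\phi(z)\phi(w)\big(|\mathcal K(z,\bar w)|^2-|\mathcal K(z,w)|^2\big).$$

We compare this with $2\mathcal V(\phi)$, where

$$\mathcal V(\phi)=\int|\phi|^2d\mu-\iint_{\mathbb D^2}\phi(z)\overline{\phi(w)}\,\mathcal B(z,\bar w).$$

The two bounds in (2.2) have integrals $O(\log^2k)$ over $D(k)^2$ and $O(\log k)$ over $D(k)$, respectively. For $z,w\in\mathbb D_+$ we have $|1-zw|\ge\max(\operatorname{Im}z,1-|z|)\ge|1-z^2|/4$. Hence the integral of $\mathcal B(z,w)$ over $(D(k)\cap\mathbb D_+)^2$ is $O(\log k)$. It follows that the variance equals $2\mathcal V(\phi)+O(\|\phi\|_\infty^2\log^2k)$.

The form $\mathcal V$ is rotation invariant, so $\mathcal V(\phi)=a_0^2\mathcal V_0+\frac12\sum_{l\ge1}a_l^2\mathcal V_l$ with $\mathcal V_l=\mathcal V(z^l1_{D(k)})$. Expanding in powers and writing $q=k/(k+1)$, we get

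$$\mathcal V_l=\sum_{j>l}(1-l/j)(q^j-q^{2j}).$$

Thus $\mathcal V_0=k/2+O(1)$ and $0\le\mathcal V_0-\mathcal V_l\le\min(\mathcal V_0,\,l\log2)$. The result follows. □

**LEMMA 2.4.** *With high probability, $D(2k)$ contains at most $k^2$ zeros, $|f'|\ge m^{-13}$ at each of them, and*

$$|f(z)|\le\frac m{(1-|z|)^2}\ \text{ in }\mathbb D,\qquad\oint_{\partial D(2k)}\frac{|dz|}{|f(z)|}\le m.$$

*Proof.* The expected number of zeros in $D(2k)$ is $O(k)$. With high probability $|x_j|\le mj$ for all $j$. This gives the bound on $f$, and also $|f''|\le m^6$ in $D(2k)$.

Let $\delta=m^{-13}$. If $f(a)=0$ and $|f'(a)|\le\delta$, then some point $z$ of a fixed $\delta$-net of $D(2k)$ has $|f(z)|\le2m^6\delta^2$ and $|f'(z)|\le2m^6\delta$. Given $x_3,x_4,\dots$, the pair $(\operatorname{Re}f(z),\operatorname{Re}f'(z))$ has density at most 1. A union bound over the $O(\delta^{-2})$ points of the net gives probability $O(m^{12}\delta)$.

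Finally, $x_1+x_2z$ has planar density at most $1/|\operatorname{Im}z|$. Hence $\mathbb E|f(z)|^{-1}\le C|\operatorname{Im}z|^{-1/2}$, and Markov's inequality applies. □

## 3. A comparison principle for the eigenvalues

We identify $v\in\mathbb C^n$ with a polynomial of degree less than $n$. Then $Xv=[fv]_m$, where $[\cdot]_m$ denotes the Taylor polynomial of degree less than $m$. We write $\langle u\rangle$ for the mean of a function on the unit circle, and we set $r_0=1-m^{-5}$.

The next lemma is deterministic. Its proof replaces a density by polynomial zeros placed at its quantiles. This is a classical device in the construction of multipliers; see [4].

**LEMMA 3.1.** *Assume the conclusions of Lemma 2.4. Let $S\subset Z\cap D(2k)$, and let $Y$ be real and harmonic in $\mathbb D$, with $Y$ and $r\partial_rY$ continuous up to the boundary. Put*

$$\sigma(\theta)=k+\partial_rY(e^{i\theta})-\sum_{a\in S}\frac{1-|a|^2}{|e^{i\theta}-a|^2}.$$

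(i) *Suppose that $Y(z)\ge-2m\log|z|$ on $\partial D(2k)$ and at the zeros in $D(2k)\setminus S$. If $\sigma+\nu>0$ for a continuous $\nu\ge0$, then at most $\lceil\langle\nu\rangle\rceil$ eigenvalues of $X^TX$ are smaller than $m^{-C}e^{-\max Y}$.*

(ii) *Suppose that $Y(a)\le-2m\log|a|$ on $S$ and $-m^2\le\sigma<0$. If $Y(r_0e^{i\theta})\ge y\ge C\log m$ for all $\theta$ in a Borel set $J$, then at least $\langle|\sigma|1_J\rangle$ eigenvalues are at most $m^Ce^{-y}$.*

*Proof.* Let $N=|S|$, $Q=\prod_S(z-a)$, $F=\prod_S(1-\bar az)$, and $B=Q/F$. We have $|B|\le1$ in $\mathbb D$. On $|z|=r_0$, each factor of $B$ has squared modulus at least $1-24km^{-5}$, so $|B|\ge1/2$ there. By the maximum principle, $|f/B|\le2m^{11}$ for $|z|\le r_0$. Evaluating at the zeros, we obtain

$$|Q'(a)|\ge m^{-C}|F(a)|,\qquad a\in S. \tag{3.1}$$

For a continuous density $\nu$, let $U_\nu(z)=\frac1\pi\int_0^{2\pi}\log|1-ze^{-i\psi}|\,\nu(\psi)\,d\psi$. Its radial derivative on the circle is $\langle\nu\rangle-\nu$. Since $\langle\sigma\rangle=k-N$, the radial derivative of $U_\sigma+2\log|F|+Y$ vanishes on the circle. Therefore, with $Y_0=Y(0)$,

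$$U_\sigma+2\log|F|=Y_0-Y. \tag{3.2}$$

We say that $p=\prod_j(1-ze^{-i\psi_j})$ *follows* $\nu\ge0$ if, for every $\psi\le2\pi$, the number of $\psi_j$ in $[0,\psi]$ differs from $\frac1{2\pi}\int_0^\psi\nu$ by at most 1. Such a polynomial exists for every degree $d\ge0$ with $|d-\langle\nu\rangle|\le1$. For $|z|\le r_0$, the function $\psi\mapsto\log|1-ze^{-i\psi}|$ has supremum norm and total variation $O(\log m)$. Integration by parts gives

$$2\log|p(z)|=U_\nu(z)+O(\log m),\qquad|z|\le r_0. \tag{3.3}$$

(i) Let $p_2$ follow $\nu$ with degree $\lceil\langle\nu\rangle\rceil$, and let $p_1$ follow $\sigma+\nu$ with degree

$$\lceil\langle\sigma+\nu\rangle\rceil-1=k-N-1+\deg p_2.$$

Put $\Theta=p_1Q/p_2$. By (3.2) and (3.3), $|\Theta|^2\le m^Ce^{Y_0-Y}$ for $|z|\le r_0$, and $|\Theta|^2\ge m^{-C}e^{Y_0-Y}$ for $|z|=r_0$. The $l$th Taylor coefficient of $\Theta/f$ is

$$\frac1{2\pi i}\oint_{\partial D(2k)}\frac{\Theta(z)\,dz}{f(z)z^{l+1}}-\sum_{a\in Z\cap D(2k)\setminus S}\frac{\Theta(a)}{f'(a)a^{l+1}}.$$

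For $l<m$, the hypothesis on $Y$ and Lemma 2.4 bound its modulus by $m^Ce^{Y_0/2}$.

If $v\in\mathbb C^n$ is divisible by $p_2$, then $\Theta v$ is a polynomial of degree at most $k+n-2=m-1$. Hence $\Theta v=[(\Theta/f)\,Xv]_m$, and so $|v|\le m^Ce^{Y/2}\|Xv\|$ on $|z|=r_0$. Thus $\|v\|^2\le m^Ce^{\max Y}\|Xv\|^2$ on a subspace of codimension at most $\deg p_2$. The Courant–Fischer theorem gives (i).

(ii) Here $d=N-k=\langle|\sigma|\rangle$ is a positive integer. For $s\in[0,1)$, place $\zeta_j=e^{i\psi_j}$ where the cumulative mass of $|\sigma|\,d\psi/2\pi$ equals $j-1+s$, for $j=1,\dots,d$. The resulting polynomial $p$ follows $|\sigma|$. By (3.2) and (3.3),

$$|p/F|^2=m^{O(1)}e^{Y-Y_0},\qquad|z|\le r_0.$$

Averaging over $s$, we can arrange that $I=\{j:\psi_j\in J\}$ has at least $\langle|\sigma|1_J\rangle$ elements. There are at most $m^2$ points $\zeta_j$, and their mutual distances are at least $m^{-2}$.

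Let $\chi=\sum_{j\in I}c_j/(z-\zeta_j)$ with $\max|c_j|=1$. Divide the polynomial $z^mp\chi$ by $Q$:

$$z^mp\chi=Qv+R,\qquad\deg R<N,\qquad\deg v\le m-k-1<n.$$

Then

$$\frac RQ=\sum_{a\in S}\frac{a^mp(a)\chi(a)}{Q'(a)(z-a)}.$$

By (3.1) and the hypothesis on $Y$, we have $|R/Q|\le m^Ce^{-Y_0/2}$ on $|z|=r_0$. Since $f/Q$ is analytic in $\mathbb D$, we get $Xv=-[fR/Q]_m$, and so $\|Xv\|\le m^Ce^{-Y_0/2}$.

Choose $j$ with $|c_j|=1$. At $z=r_0\zeta_j$ we have $|\chi(z)|\ge m^5-Cm^4\ge1$. Hence

$$|v(z)|\ge(m^{-C}e^{y/2}-m^C)\,e^{-Y_0/2}.$$

If $y$ exceeds a sufficiently large multiple of $\log m$, the linear map $(c_j)\mapsto v$ is therefore injective, and $\|Xv\|^2\le m^Ce^{-y}\|v\|^2$ on its range. This proves (ii). □

## 4. Approximation by a linear statistic

For $T>0$, define the positive harmonic function

$$g_T(z)=\frac1T+2\operatorname{Re}\sum_{l\ge1}\frac{z^l}{T+l}=\int_0^1s^{T-1}\frac{1-s^2|z|^2}{|1-sz|^2}\,ds.$$

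Let $K_T$ be convolution on the circle with the probability density $Tg_T(e^{i\psi})/2\pi$. It multiplies the $l$th Fourier coefficient by $T/(T+|l|)$. We also set $K_0u=\langle u\rangle$. For a continuous function $h$ on the circle, the value of the obstacle problem is

$$\mathcal C_T(h)=\inf\{\langle u\rangle:\ u\text{ continuous},\ u\ge0,\ K_Tu\ge h\}. \tag{4.1}$$

This functional is positively homogeneous and 1-Lipschitz in the maximum norm. For constant $h$ it equals $\max(h,0)$.

We need the following properties of $g_T$. With $z=re^{i\psi}$ and $|\psi|\le\pi$,

$$(r\partial_r+T)g_T=\frac{1-|z|^2}{|1-z|^2},\qquad|\partial_\psi g_T|\le\frac2{|1-z|},\qquad g_T(z)\le r^{-T}g_T(e^{i\psi}). \tag{4.2}$$

The middle bound follows by Abel summation, since $l/(T+l)$ increases and is less than 1. For $T<1$, the series gives $g_T\le1/T+g_1+1$. For $T\ge1$,

$$g_T(e^{i\psi})\le C\log\Big(1+\frac1{T^2\psi^2}\Big),\qquad g_T(z)\le C\log\Big(1+\frac{1+t(z)}T\Big). \tag{4.3}$$

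For the first bound, the Poisson kernel at $e^{-s+i\psi}$ is at most $Cs+Cs/(s^2+\psi^2)$; integrate this against $e^{-Ts}ds$. For the second, compare the series with an integral.

The statistic that governs the eigenvalues is

$$H(\zeta)=\sum_{a\in Z\cap D(k)}g_\tau(\bar a\zeta),\qquad h(\theta)=\frac{H(e^{i\theta})}L-1.$$

Let $\phi_\theta(z)=1_{D(k)}(z)\,g_\tau(\bar ze^{i\theta})$ and $G(\theta)=\mathcal Z(\phi_\theta)$. We have $\int\phi_\theta\,d\mu=k/\tau=L$ and $\phi_\theta\le CLM^{-7/8}((1+t)/k)^{1/8}$. Hence (2.3) and (2.4) give

$$\max_\theta|h(\theta)-G(\theta)/L|\le CM^{-7/8}\Omega. \tag{4.4}$$

**LEMMA 4.1.** *Let $\Delta\ge k|\theta-\theta'|$. Then*

$$\log\mathbb Ee^{\alpha(M/L)G(\theta)}\le C\alpha^2M\qquad\text{for }|\alpha|\le c,$$

$$\log\mathbb Ee^{\alpha(G(\theta)-G(\theta'))}\le C\alpha^2\Delta\qquad\text{for }|\alpha|\le c\max(1,1/\Delta).$$

*In particular, $\mathbb E|G(\theta)-G(\theta')|^p\le C_p(k|\theta-\theta'|)^{p/2}$ for every $p\ge1$.*

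*Proof.* We apply Lemma 2.2. The test functions are harmonic in $D(k)$, and $u\mapsto u^2e^{4|\alpha u|}$ is convex. Each integral over $D(k)$ is therefore at most $k$ times the corresponding mean over the unit circle.

For $(M/L)g_\tau=\min(1,\tau)g_\tau$, this mean is $O(\min(1,1/\tau))$ by (4.3). For the difference, evenness and (4.2) bound the boundary values by $\pi\log(1+|\theta-\theta'|/\delta)$, where $\delta$ is the distance to the nearer of $\theta$ and $\theta'$. The mean is then $O(|\theta-\theta'|)$ for $|\alpha|\le c$. If $\Delta\le1$, we also have $\|\phi_\theta-\phi_{\theta'}\|_\infty\le C\Delta$, which allows $|\alpha|\le c/\Delta$. Taking $\alpha=\pm c/\sqrt\Delta$ gives the moment bound. □

From now on, we fix

$$\eta=\epsilon^{5/4},\qquad\ell=M\sqrt\epsilon=\epsilon^{-3/2}\log k,\qquad T=k/\ell.$$

Then $\max(1,\tau)/\sqrt\epsilon\le T\le k$ and $k\eta\ge1$. Also $\log m=o(\eta L)$. Indeed, $\eta L=\epsilon^{-3/4}\log k$ when $k\ge\sqrt m$, and $\eta L\ge m^{3/16}$ otherwise.

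We call a continuous function $b$ on the circle *$A$-regular* if

$$|b|\le A\epsilon,\qquad|b(\theta)-b(\theta')|\le A\eta\,(1+T|\theta-\theta'|)^{1/2}.$$

For such $b$, let $S_b=\{a\in Z:t(a)\le k(1-b(\arg a))\}$ and

$$E_b(\zeta)=\sum_{a\in S_b}g_T(\bar a\zeta)-\sum_{a\in Z\cap D(k)}g_T(\bar a\zeta).$$

**LEMMA 4.2.** *There are constants $C_1$ and $C_2$ such that, with high probability, $h$ is $C_1$-regular and*

$$|E_b(e^{i\theta})/\ell+b(\theta)|\le C_2\eta \tag{4.5}$$

*for all $\theta$ and all $(2C_1+3)$-regular $b$.*

*Proof.* We may assume that $\Omega\le\sqrt{\log k}$ and that Lemma 2.4 applies. By (4.2), $H$ and $E_b$ have angular derivatives $O(k^3)$. It is therefore enough to treat angles in a grid of mesh $k^{-4}$. Each use of Markov's inequality below fails with probability $O(k^{-10})$ when its constant is large enough, so union bounds apply.

Lemma 4.1 with $\alpha=\pm\epsilon$ gives $|G|\le C\epsilon L$. By (4.4), we get $|h|\le C\epsilon$. Next take $\Delta=\ell+k|\theta-\theta'|$ and $\alpha=\pm\sqrt{\log k/\Delta}$. We obtain

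$$|G(\theta)-G(\theta')|\le C\sqrt{\Delta\log k}=C\eta M(1+T|\theta-\theta'|)^{1/2}.$$

By (4.2), $|\phi_\theta-\phi_{\theta'}|\le C\log(1+|\theta-\theta'|(1+t))$. The last term in (2.3) thus contributes at most $C\Delta^{1/8}\Omega\le C\sqrt{\Delta\log k}$. Hence $h$ is $C_1$-regular.

Let $A=2C_1+3$, and fix a grid point $\theta$. Round $b(\theta)$ toward zero to a point $b_0\in\eta\mathbb Z$. Define

$$b^\pm(\psi)=b_0\pm(A+1)\eta(1+T|\psi-\theta|)^{1/2},$$

truncated to $[-A\epsilon,A\epsilon]$. Then $b^-\le b\le b^+$. Since $g_T>0$, we have $E_{b^+}\le E_b\le E_{b^-}$. There are only $O(k^5)$ pairs $(\theta,b_0)$, so it suffices to estimate $E_{b^\pm}(e^{i\theta})$ for a fixed pair.

This quantity is the sum over $Z$ of a deterministic function $\phi$ supported in $|t-k|\le A\epsilon k$. There $r^{-T}\le e$. By (4.2) and (4.3), for $|\alpha|\le c$,

$$\int\phi\,d\mu=-\ell b_0+O(\eta\ell),\qquad\int\phi^2e^{4|\alpha\phi|}d\mu\le C\epsilon\ell.$$

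The first estimate uses the circle mean $1/T$ of $g_T$ and the convergence of $\int(1+|s|)^{1/2}\log(1+s^{-2})\,ds$. Lemma 2.2 with $\alpha=\pm\epsilon^{1/4}$ gives $|\mathcal Z(\phi)|\le C\epsilon^{-1/4}\log k=C\eta\ell$. Finally, $|\int\phi\,d\omega|\le C\ell^{1/8}\Omega\le C\eta\ell$. This proves (4.5). □

We can now prove the main approximation.

**THEOREM 4.3.** *Let $k\to\infty$ and $\epsilon\to0$, and put $\mathcal N(y)=\#\{j:\lambda_j<e^{-L(1+y)}\}$. With high probability,*

$$\Big|\log\frac1{\lambda_1}-\max_\theta H(e^{i\theta})\Big|\le C\eta L,\qquad\sup_{|y|\le\epsilon}\big|\mathcal N(y)-k\,\mathcal C_\tau(h-y)\big|\le Ck\eta.$$

*Proof.* We work on the events of Lemmas 2.4 and 4.2.

*Step 1: an approximate solution of* (4.1). We use the value iteration of optimal stopping; see [11]. Let $|y|\le2\epsilon$ and $\mathcal R=(1-\tau/T)K_T$. Since $\mathcal R$ is a positive strict contraction, the equation

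$$V=\max(h-y,\ \mathcal RV)$$

has a unique continuous solution, and $0\le V\le(C_1+2)\epsilon$. The map $h\mapsto V$ is 1-Lipschitz and commutes with rotations. Hence $V$ and $W=\mathcal RV$ satisfy the same increment bound as $h$. By (4.3) and $\tau/T\le\sqrt\epsilon$, we get $0\le V-W\le C\eta$.

Put $u=(T/\tau-1)(V-W)\ge0$. Comparing Fourier coefficients gives $W=K_\tau u$. Moreover,

$$h-W\le y+C\eta\ \text{ everywhere},\qquad h-W\ge y\ \text{ where }u>0. \tag{4.6}$$

The function $u+C\eta$ is admissible in (4.1) for the obstacle $h-y$. Conversely, let $u'$ be admissible and put $U=K_\tau u'$. Then $U-\mathcal RU=(\tau/T)K_Tu'\ge0$. Thus $U\ge\max(h-y,\mathcal RU)$, and iteration gives $U\ge V\ge W$. Therefore

$$\langle u\rangle\le\mathcal C_\tau(h-y)\le\langle u\rangle+C\eta. \tag{4.7}$$

*Step 2: the comparison functions.* Take either the pair $(W,u)$ of Step 1 or the pair $(0,0)$, and extend $W$ harmonically to $\mathbb D$. For each choice of sign, set

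$$b=h-W\pm(C_2+1)\eta,\qquad S=S_b,\qquad Y=H-LW+E_b\pm C_3\eta L,$$

where $C_3$ will be fixed below. The function $b$ is $(2C_1+3)$-regular. On the circle we have $\partial_rW=\tau(u-W)$. By the first identity in (4.2), the Poisson kernels in the definition of $\sigma$ cancel, and

$$\sigma=k-\tau H-k(u-W)-TE_b=-ku\pm(C_2+1)k\eta-k(E_b/\ell+b).$$

By (4.5), it follows that

$$\pm(\sigma+ku)\ge k\eta. \tag{4.8}$$

Also $|\sigma|\le Cm$, since $ku\le CLT\eta$.

By (4.5) and the maximum principle, $|E_b|\le C\epsilon\ell\le C\eta L$ in $\mathbb D$. If $t(z)\ge k/2$, then $T(1-|z|)\le C$. The Poisson formula and regularity then give

$$Y(z)=L\big(1+(h-W)(\arg z)\pm C_3\eta+O(\eta)\big), \tag{4.9}$$

where the implied constant does not depend on $C_3$. On the other hand, $-2m\log|z|=m\log(1+1/t)$ decreases in $t$. On the curve $t=k(1-b(\arg z))$ it equals $L(1+b+O(\epsilon^2))$.

Now fix $C_3$ large enough. With the plus sign, $Y\ge-2m\log|z|$ outside this curve. With the minus sign, $Y\le-2m\log|z|$ on and inside the curve wherever $t\ge k/2$. The latter inequality also holds for $t<k/2$, because there $-2m\log|z|\ge3L/2\ge\max Y$. Together with (4.8), this shows that Lemma 3.1(i) applies for the plus sign with $\nu=ku$, and that Lemma 3.1(ii) applies for the minus sign. All factors $m^{\pm C}$ are absorbed because $\log m=o(\eta L)$.

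*Step 3: conclusion.* First take $(W,u)=(0,0)$. Part (i) gives $-\log\lambda_1\le L(1+\max h+C\eta)$. Part (ii), with $J$ a short arc about a maximum point of $h$, gives $-\log\lambda_1\ge L(1+\max h-C\eta)$.

Next take the pair of Step 1, with $J=\{u>0\}$ in part (ii). By (4.6), (4.8), and (4.9),

$$\mathcal N(y+C\eta)\le k\langle u\rangle+1,\qquad\mathcal N(y-C\eta)\ge k\langle u\rangle.$$

The second assertion follows from (4.7) and the Lipschitz property of $\mathcal C_\tau$. □

## 5. The limit laws

Since $Z$ is invariant under conjugation, we may replace $\phi_\theta$ in $G(\theta)=\mathcal Z(\phi_\theta)$ by its symmetrization. This has the form required in Lemma 2.3, with

$$a_0=\frac1\tau,\qquad a_l=\frac{2\cos l\theta}{\tau+l}. \tag{5.1}$$

**THEOREM 5.1.** *Let the input be standard real Gaussian white noise. Suppose that $k\to\infty$ and $k^2/m\to\tau_0\in[0,\infty)$. Then* (1.2) *holds. Jointly with* (1.2), *as processes in $s$ on bounded intervals,*

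$$\frac1{\sqrt k}\,\#\Big\{j:\ \log\frac1{\lambda_j}>\frac mk+\frac{sm}{k^{3/2}}\Big\}\Rightarrow\mathcal C_{\tau_0}(\mathcal G-s).$$

*Proof.* Here $M$ is of order $k$, so $\epsilon\to0$ and $\sqrt k\,\eta\to0$. By (4.4), $\sqrt k\,h=\tau G/\sqrt k+o_P(1)$ uniformly in $\theta$.

We have $\|\tau\phi_\theta\|_\infty\le C\log k$ and $\int(\tau\phi_\theta)^2d\mu\le Ck$. By Lemma 2.3, (5.1), and polarization, the covariance of $\tau G/\sqrt k$ tends to

$$1+2\tau_0^2\sum_{l\ge1}\frac{\cos l\theta\cos l\theta'}{(\tau_0+l)^2},$$

which is the covariance of $\mathcal G$. By (2.5), the finite-dimensional limits are Gaussian. The fourth moment bound in Lemma 4.1 gives tightness by Kolmogorov's criterion. Hence $\sqrt k\,h\Rightarrow\mathcal G$ in the space of continuous functions.

By Theorem 4.3, the two quantities in the theorem differ by $o_P(1)$ from $\max\sqrt k\,h$ and $\mathcal C_\tau(\sqrt k\,h-s)$, uniformly for bounded $s$. It remains to replace $\tau$ by $\tau_0$.

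If $\tau_0=0$, then $\mathcal G$ is constant, and the Lipschitz property suffices. For $0<T_1\le T_2$ and $u\ge0$, we have

$$K_{T_1}u=K_{T_2}\Big(\frac{T_1}{T_2}u+\Big(1-\frac{T_1}{T_2}\Big)K_{T_1}u\Big),\qquad K_{T_2}u\le\frac{T_2}{T_1}K_{T_1}u,$$

the latter because $g_{T_2}\le g_{T_1}$. Thus $\mathcal C_{T_2}\le\mathcal C_{T_1}\le(T_2/T_1)\,\mathcal C_{T_2}$, which settles the case $\tau_0>0$. □

For $\tau_0=0$, the limit in (1.2) is standard normal and the limiting counting function is $\max(\xi_0-s,0)$. On this scale, the bottom of the logarithmic spectrum moves by a rigid random translation. For $\tau_0>0$, the limit in (1.2) is $\xi_0$ plus an independent, nonconstant, positive variable. By Cramér's decomposition theorem, it is not Gaussian.

**THEOREM 5.2.** *Let the input be standard real Gaussian white noise. If $k^2/m\to\infty$ and $k\le m/\log^4m$, then* (1.3) *holds.*

*Proof.* Now $M=L\ge\log^4m$, so $\epsilon^2\le L^{-3/4}$. Since $k=\tau L$, we have

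$$\eta L=\epsilon^{1/4}\sqrt{L\log k}=o(\sqrt{L\log\tau}).$$

Put $\Gamma=G/\sqrt L$. By Theorem 4.3 and (4.4), it is enough to prove that $\max\Gamma/\sqrt{2\log\tau}\to1$ in probability. As $\Gamma$ is even, we consider $\theta\in[0,\pi]$.

We have $\|\phi_\theta\|_\infty\le C\log L$ and $\int\phi_\theta^2d\mu\le CL$. Lemma 2.3 and (5.1) give

$$\mathbb E\,\Gamma(\theta)\Gamma(\theta')=\kappa(\theta-\theta')+\kappa(\theta+\theta')+O\Big(\frac1\tau+\frac{\log^2L\,\log^2k}L\Big),\qquad\kappa(\psi)=\sum_{l\ge1}\frac{\tau\cos l\psi}{(\tau+l)^2}.$$

Here $|\kappa|\le1$ and $\kappa(0)=1+O(1/\tau)$. By Abel summation, $|\kappa(\psi)|\le1/(\tau|\sin(\psi/2)|)$.

Fix $\delta\in(0,1/8)$, and call $\theta$ *interior* if its distance from $\{0,\pi\}$ is at least $\tau^{\delta-1}$. Let $|\alpha|,|\alpha'|\le2\sqrt{\log\tau}$. For the test function $(\alpha\phi_\theta+\alpha'\phi_{\theta'})/\sqrt L$, the error in (2.5) is $O(L^{-1/8}\log L)$. Hence, uniformly over interior points with $|\theta-\theta'|\ge\tau^{\delta-1}$,

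$$\mathbb Ee^{\alpha\Gamma(\theta)+\alpha'\Gamma(\theta')}=\exp\Big(\frac{\alpha^2+\alpha'^2}2+o(1)\Big). \tag{5.2}$$

In the same way, $\mathbb Ee^{\alpha\Gamma(\theta)}\le e^{\alpha^2+o(1)}$ for every $\theta$.

For the upper bound, take a grid of mesh $\tau^{-1-\delta}$ and the level $(1+\delta)\sqrt{2\log\tau}$. By Markov's inequality, each of the $O(\tau^{1+\delta})$ interior grid points exceeds this level with probability $O(\tau^{-(1+\delta)^2})$. Each of the other $O(\tau^{2\delta})$ grid points does so with probability $O(\tau^{-1/2})$. By Lemma 4.1 and Kolmogorov's continuity estimate, the oscillation of $\Gamma$ on a grid interval exceeds 1 with probability at most $C_p\tau^{-\delta p/2}$, for any $p>2$. Taking $p$ large, we obtain

$$\max\Gamma\le(1+\delta)\sqrt{2\log\tau}+1$$

with high probability.

For the lower bound, take $N\ge c\tau^{1-\delta}$ interior points $\theta_j$ with spacing $\tau^{\delta-1}$. Let $\alpha=\sqrt{2(1-2\delta)\log\tau}$ and

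$$I_j=e^{\alpha\Gamma(\theta_j)-\alpha^2/2}\,1\{|\Gamma(\theta_j)-\alpha|\le\sqrt\alpha\}.$$

Using (5.2) with $\alpha\pm1$, we see that the indicator removes only $O(e^{-\sqrt\alpha})$ from the mean. Thus $\mathbb EI_j\to1$. By (5.2) again, $\mathbb EI_jI_{j'}\le1+o(1)$ for $j\ne j'$. Also

$$\mathbb EI_j^2\le e^{\alpha^2/2+\alpha^{3/2}}\,\mathbb EI_j=o(N).$$

Therefore $N^{-1}\sum_jI_j\to1$ in probability, and so $\max\Gamma\ge\alpha-\sqrt\alpha$ with high probability. Since $\delta$ is arbitrary, the result follows. □

## 6. An application to signal processing

In practice, the input is often colored. The preceding laws do not depend on a stable autoregressive coloring.

**COROLLARY 6.1.** *Let $P$ be a fixed real polynomial with no zeros in the closed unit disk. Suppose that the input is the autoregressive process, started from rest, with generating function $f/P$. Then Theorems* 5.1 *and* 5.2 *remain valid.*

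*Proof.* The data matrix is multiplied on the left by the $m$-by-$m$ lower triangular Toeplitz matrix with symbol $1/P$. This matrix and its inverse have norms at most $\max_{|z|=1}|1/P|$ and $\max_{|z|=1}|P|$, respectively. Hence every $\log\lambda_j$ changes by $O(1)$. The fluctuation scales in both theorems tend to infinity, and the limiting counting function is continuous in $s$. □

The corollary covers the model $P(z)=1-1.4z+0.5z^2$ used in [7], although the experiments there have $m$ much larger than $n$.

We remark that the optimal sine transform preconditioner of [7] does not detect the eigenvalues studied here. Its eigenvalues are the numbers $\|X\psi_j\|^2$, where the $\psi_j$ are the normalized discrete sine vectors. The first entry of $X\psi_j$ alone shows that they are all at least $cx_1^2n^{-3}$. In the ranges of Theorems 5.1 and 5.2, the smallest of them therefore overestimates $\lambda_1$ by a factor of at least $\exp((1-o_P(1))m/k)$.

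Our proofs use the Gaussian distribution through Theorem 2.1 and do not cover other inputs. We have also not determined the law of the $o_P(1)$ term in (1.3), or the sharp second-order term for $k>m/\log^4m$.

## REFERENCES

[1] A. Böttcher and S. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*, SIAM, Philadelphia, 2005.

[2] B. Djehiche, O. Mazhar, and C. Rojas, *Finite impulse response models: A non-asymptotic analysis of the least squares estimator*, arXiv:1911.12794.

[3] P. Forrester, *The limiting Kac random polynomial and truncated random orthogonal matrices*, J. Stat. Mech. (2010), P12018.

[4] P. Koosis, *The Logarithmic Integral II*, Cambridge University Press, Cambridge, 1992.

[5] P. Manrique, *The condition number of a random banded Toeplitz matrix is typically large*, arXiv:2602.12581.

[6] S. Matsumoto and T. Shirai, *Correlation functions for zeros of a Gaussian power series and Pfaffians*, Electron. J. Probab., 18 (2013); theorem numbers refer to arXiv:1212.6108.

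[7] M. Ng, *Preconditioned Lanczos methods for the minimum eigenvalue of a symmetric positive definite Toeplitz matrix*, SIAM J. Sci. Comput., 21 (2000), pp. 1973–1986.

[8] A. Onatski and V. Kargin, *The smallest singular value of large random rectangular Toeplitz and circulant matrices*, arXiv:2412.17091.

[9] Y. Peres and B. Virág, *Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process*, Acta Math., 194 (2005), pp. 1–35.

[10] E. Rains, *Correlation functions for symmetrized increasing subsequences*, arXiv:math/0006097.

[11] A. Shiryaev, *Optimal Stopping Rules*, Springer, New York, 1978.

[12] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, Providence, RI, 2005.

[13] D. Viswanath and L. Trefethen, *Condition numbers of random triangular matrices*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 564–581.
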